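# The Optimal Rate of Asynchronous Space-Time Sampling in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each subsystem of a linear network $\dot x=Ax$ is sampled $m$ times, at its own arbitrary distinct instants, within a common window of length $\delta$. We ask how long the window may be if the samples must determine the state in networks of every size. For symmetric $A$ with spectral spread $\Delta=\lambda_{\max}-\lambda_{\min}$, we prove that $\Delta\delta<\Gamma m$ suffices for every $m$, where

$$\Gamma=\max_{0<q<1}\frac{2\sqrt{1-q^4}}{q}\,\ln\frac{1+q}{1-q}\approx 4.325 .$$

We also prove that $\Gamma$ is optimal as $m\to\infty$. If symmetry is relaxed to a real spectrum with an eigenbasis of condition number at most $\kappa$, the optimal asymptotic constant drops to exactly $4$ for every fixed $\kappa>1$. For arbitrary state matrices, the critical value of $\|A\|\delta$ lies between $2m/\mathrm e$ and $m+1$.

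## I. Introduction

Sensors in a large network rarely share a clock, and each can afford only a few measurements. One would therefore like a guarantee of observability that involves neither the exact time stamps nor the size of the network. This paper determines the best sampling rate at which such a guarantee holds for symmetric networks.

In [1], Mousavi, Sun and Motee recast sampled observability as a frame condition and give two kinds of sufficient conditions. Their Theorem 2 asks each sensor for as many samples as the degree of the minimal polynomial, which can equal the network size. Their Theorem 4 asks for one sample from every subsystem, inside a window with $\|A\|\delta<\ln 2$. This window does not grow when more samples are taken. A nonoscillation theorem of Nehari [2] (see also [3]) allows one to replace $\ln2$ by $\pi/2$, which is sharp for general matrices and one sample per subsystem. In [4], observability under irregular sampling is obtained above a critical sampling density, and in [5] it is shown that any $n$ samples suffice for an observable system of order $n$ with real eigenvalues. The sample counts in both works grow with $n$, as do those in [6], which concerns minimax accuracy. We refer to [7] for a survey of the related field of dynamical sampling. We know of no earlier result giving the optimal size-independent rate.

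Section III defines the critical window. In Section IV, we show that it grows at least linearly with the number of samples per subsystem. Section V contains the main result: the constant obtained for symmetric networks cannot be improved. That section also finds the optimal constant for nearly symmetric networks and locates the general critical window within an asymptotic factor of $\mathrm e/2$. Section VI describes the construction of the extremal networks. Proofs are in the Appendix.

## II. Mathematical Notations

The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, the all-ones vector is $\mathbf 1$, and $\mathrm i=\sqrt{-1}$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\preceq$ for the semidefinite order. For a polynomial $f$, $\|f\|$ is the Euclidean norm of its coefficients, and $\bar f$ is obtained by conjugating them. Zeros are counted with multiplicity, and the zero function has arbitrarily many. Sampling times of one subsystem are always distinct.

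For $\kappa\ge1$, let $\mathfrak A_\kappa$ be the class of matrices $A=V\Lambda V^{-1}$ of any size, with $V$ real, $\Lambda$ real diagonal and $\|V\|\|V^{-1}\|\le\kappa$. Thus $\mathfrak A_1$ consists of the symmetric matrices. We put $\Delta(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$.

## III. Problem Statement

Consider the network $\dot x=Ax$ with $A\in\mathbb R^{n\times n}$. Subsystem $i$ is sampled at a finite set of times $\Theta_i$. By [1, Theorem 1], the samples determine the state if and only if

$$\Phi=\big(\mathrm e^{A^Tt}e_i \;\big|\; 1\le i\le n,\ t\in\Theta_i\big)$$

is a frame for $\mathbb R^n$.

**Definition 1.** The sets $\Theta_1,\dots,\Theta_n$ form an *$(m,\delta)$-strategy* if some closed interval of length $\delta$ contains at least $m$ points of every $\Theta_i$. The strategy is *blind* for $A$ if $\Phi$ is not a frame, that is, if some nonzero trajectory has $x_i(t)=0$ for all $i$ and all $t\in\Theta_i$.

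The problem is to find the critical window

$$\tau_m(\kappa)=\inf\{\Delta(A)\,\delta \mid A\in\mathfrak A_\kappa\text{ has a blind }(m,\delta)\text{-strategy}\}.$$

We write $\tau_m^{\rm gen}$ for the corresponding infimum of $\|A\|\delta$ over all real square matrices. Both quantities are nondecreasing in $m$.

## IV. Observability Frames from Arbitrary Sampling Times

Define

$$\Gamma=\max_{0<q<1}\frac{2\sqrt{1-q^4}}{q}\,\ln\frac{1+q}{1-q}.\tag{1}$$

The value at $q=2/3$ is $\frac{\sqrt{65}}3\ln5$, so $\Gamma>4$. The proofs use no other numerical information about $\Gamma$.

**Theorem 1.** *Let $m\ge1$. Every $(m,\delta)$-strategy yields a frame in each of the following cases:*

*(i) $A$ is symmetric and $\Delta(A)\delta<\Gamma m$;*

*(ii) $A\in\mathfrak A_\kappa$ and $\Delta(A)\delta<4m-2m^{1/3}(3\ln\kappa)^{2/3}$;*

*(iii) $A$ is arbitrary and $\|A\|\delta<2m/\mathrm e$.*

Since $\Delta(A)\le2\|A\|$, part (i) improves on the windows of [1] and [2] for symmetric networks for every $m$. Part (iii) improves on [1] for every $m$ and on [2] for $m\ge3$. It is a vector form of the classical Jensen estimate, which was applied to zeros of successive derivatives in [8].

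Recovery is stable when the samples of each subsystem are separated. Let $\mathbf S=\sum_{\phi\in\Phi}\phi\phi^T$. Under independent noise of variance $\sigma^2$, the least-squares estimation measure of [1] is $\rho_d=\sigma\sqrt{\operatorname{Tr}\mathbf S^{-1}}$.

**Corollary 1.** *Fix $m\geq 1$, $\delta,h>0$ and $\lambda_-<\lambda_+$ with $(\lambda_+-\lambda_-)\delta<\Gamma m$. There is $\alpha>0$, depending only on these numbers, with the following property. If $A$ is symmetric with spectrum in $[\lambda_-,\lambda_+]$, and every $\Theta_i$ contains $m$ points of $[0,\delta]$ at mutual distance at least $h$, then $\mathbf S\succeq\alpha I$. In particular, $\rho_d\le\sigma\sqrt{n/\alpha}$.*

For $mn$ samples in $[0,\delta]$, the order $\sqrt n$ matches the lower bound of [1, Theorem 7].

## V. Fundamental Limits

**Theorem 2.** *For symmetric networks,*

$$\lim_{m\to\infty}\frac{\tau_m(1)}m=\inf_{m\ge1}\frac{\tau_m(1)}m=\Gamma .$$

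Thus $\Delta/\Gamma$ samples per subsystem per unit time is the exact threshold for a guarantee covering all sizes and all window lengths. The threshold jumps as soon as symmetry is relaxed.

**Theorem 3.** *For every fixed $\kappa>1$, $\ \lim_{m\to\infty}\tau_m(\kappa)/m=4$.*

The jump comes from the identity $x(t)^Tx(-t)=\|x(0)\|^2$, which holds in symmetric networks. Its left side involves exponentially large vectors, so a well-conditioned change of basis can destroy it.

**Theorem 4.** *For every $m\ge1$, $\ 2m/\mathrm e\le\tau^{\rm gen}_m\le m+1$. The upper bound already holds for nilpotent matrices of size $m+1$.*

*Example 1.* Each component of the oscillator $x(t)=(\cos t,\sin t)$ has $m$ zeros in $[0,(m-\frac12)\pi]$. This suggests the Nyquist rule $\|A\|\delta\lesssim\pi m$. By Theorem 4, that rule is too optimistic for large networks by an asymptotic factor of at least $\pi$.

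The constant $\Gamma$ also governs consensus networks.

**Corollary 2.** *Let $A=-\mathcal L$, where $\mathcal L$ is the Laplacian of a connected undirected graph with positive edge weights and eigenvalues $0<\lambda_2\le\dots\le\lambda_n$. If $(\lambda_n-\lambda_2)\delta<\Gamma(m-1)$, then no $(m,\delta)$-strategy is blind. For every $\Gamma'>\Gamma$ and all large $m$, some such network has a blind $(m,\delta)$-strategy with $(\lambda_n-\lambda_2)\delta\le\Gamma'm$.*

## VI. Construction of Blind Strategies

The first lemma lets us work with multiple zeros. It uses the classical fact that backward heat flow splits a multiple real zero into simple ones.

**Lemma 1.** *Suppose that every component of a nonzero trajectory of $A$ has at least $m$ zeros in a common closed interval of length $\delta$. Then $A$ has a blind $(m,\delta')$-strategy for every $\delta'>\delta$.*

Our trajectories will be polynomials in $X=\mathrm e^t$. Fix $L\in(0,1)$ and put

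$$r=\frac{1-L}{1+L},\qquad J=[r,1/r].$$

The interval $J$ corresponds to a time window of length $4\operatorname{artanh}L$.

For a complex polynomial $f$, write $[f]=f(X)\bar f(Y)$. Let $\mathcal C_M$ be the convex cone of finite sums of kernels $[f]$ in which each $f$ has at least $M$ zeros in $J$. Then $\mathcal C_M\,\mathcal C_{M'}\subset\mathcal C_{M+M'}$.

**Lemma 2.** *If $\sum_{k=0}^Dc_k(XY)^k\in\mathcal C_M$ with all $c_k>0$, then $\tau_M(1)\le4D\operatorname{artanh}L$.*

Fix an integer $\nu\ge2$ and put $d=\nu m$. Let $Z_m$ be the set of complex polynomials of degree at most $d$ with at least $m$ zeros in $J$, and let

$$K=\sum_{k=0}^d(XY)^k .$$

The next lemma shows that $K$ is exponentially close to $\mathcal C_m$.

**Lemma 3.** *Let $\nu L>1$. There is $\gamma>0$ such that, for all large $m$, there are real polynomials $f_0,\dots,f_d\in Z_m$ with $\|f_k-X^k\|\le\mathrm e^{-\gamma m}$.*

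This is enough for Theorem 3. Exact symmetry requires the error to be removed entirely, and $\Gamma$ enters at this point.

**Lemma 4.** *Let $\nu$ be so large that $L:=\Gamma/(4\sqrt{\nu^2-1})<1$, and let $\epsilon>0$. For all large $m$ and all $z,w\in\mathbb C$, there is $f\in Z_m$ with $\|f\|\le1$ and*

$$|f(z)f(w)|\ge\mathrm e^{-\epsilon m}\max\{1,|zw|\}^d .$$

For this choice of $L$ we have $\nu L>\Gamma/4>1$, so Lemma 3 applies as well. Together, the two lemmas give exact membership for high powers of $K$.

**Proposition 1.** *Let $\nu$ and $L$ be as in Lemma 4, and let $0<\epsilon<1$. For every large $m$ there is $N_0$ such that*

$$K^N\in\mathcal C_{m(N-\lceil\epsilon N\rceil)}\qquad\text{for all }N\ge N_0 .$$

*Remark 1.* Positivity of high powers has been studied for coefficients of polynomials [9] and for Hermitian sums of squares [10], and it is combined with logarithmic potentials in [11]. Proposition 1 is in that spirit, but it also requires every square to have many real zeros. Its proof borrows from [12] the device of adding squared relations before applying Pólya's theorem.

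## VII. Discussion and Conclusion

The window of [1, Theorem 4] can be enlarged in proportion to the number of samples per subsystem, and no faster. The optimal asymptotic constant is $\Gamma$ for symmetric networks and $4$ for each class $\mathfrak A_\kappa$ with $\kappa>1$.

Theorems 2 and 3 do not give the critical window for a fixed $m$. Our blind strategies may contain closely spaced samples, the networks may be dense, and we give no bound on the size of the symmetric examples. For arbitrary matrices, the gap between the constants $2/\mathrm e$ and $1$ remains open.

## Appendix: Proofs

**The slit plane.** For $b>0$, let $D_b=\mathbb C\setminus\{\mathrm iy:|y|\ge b\}$ and $\omega(z)=\sqrt{z^2+b^2}$, with $\operatorname{Re}\omega>0$ on $D_b$. We have $\operatorname{Re}\omega(z)\ge|\operatorname{Re}z|$, because

$$2(\operatorname{Re}\omega)^2=|z^2+b^2|+b^2+\operatorname{Re}(z^2)\ge2(\operatorname{Re}z)^2 .$$

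The odd function $\varphi=z/(b+\omega)$ maps $D_b$ conformally onto the unit disc, and $\varphi^2=(\omega-b)/(\omega+b)$. For real $t$, put $\beta_t=(\varphi-\varphi(t))/(1-\varphi(t)\varphi)$. Then

$$|\beta_t(z)\beta_t(-z)|=\left|\frac{\varphi(z)^2-\varphi(t)^2}{1-\varphi(t)^2\varphi(z)^2}\right|=\left|\frac{\omega(z)-\omega(t)}{\omega(z)+\omega(t)}\right|.\tag{2}$$

Given $L>0$, set $c=\omega(L)$, $q=\sqrt{b/c}$ and $p_b=\sqrt{b(c-b)}$. As $b$ varies, $q$ takes every value in $(0,1)$, and

$$\omega(p_b)=\sqrt{bc}=\frac{Lq}{\sqrt{1-q^4}},\qquad \frac{\omega(p_b)-b}{\omega(p_b)+b}=\frac{c-\omega(p_b)}{c+\omega(p_b)}=\frac{1-q}{1+q}.\tag{3}$$

We also use the following form of Schwarz's lemma. Suppose that $F_1,\dots,F_n$ are holomorphic in the unit disc, and that $B_i$ are finite Blaschke products with $F_i/B_i$ holomorphic. The maximum principle for subharmonic functions gives

$$\sup\sum_i|F_i/B_i|^2\le\sup\sum_i|F_i|^2 .\tag{4}$$

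This inequality transfers to $D_b$ through $\varphi$.

**Proof of Theorem 1.** Suppose that the strategy is blind, and keep only $m$ points of each $\Theta_i$ in the window. Adding a multiple of $I$ to $A$ does not move the zeros of a trajectory. In (i) and (ii), after shifting and scaling time, we may therefore assume that the spectrum lies in $[-1,1]$, that $\Theta_i\subset[-L,L]$, and that $4L$ is positive and below the stated bound. Let $x$ be a trajectory with zero samples and $\|x(0)\|=1$. Put

$$F(z)=\mathrm e^{-\omega(z)}x(z),\qquad B_i=\prod_{t\in\Theta_i}\beta_t .$$

Since $\|x(z)\|\le\kappa\mathrm e^{|\operatorname{Re}z|}$, we have $\|F\|\le\kappa$ on $D_b$.

(i) Here $\kappa=1$. Choose $b$ so that $q$ attains the maximum in (1), and write $p=p_b$. For $|t|\le L$ we have $\omega(t)\in[b,c]$. Hence (2) and (3) give $|B_i(p)B_i(-p)|\le\big(\frac{1-q}{1+q}\big)^m$. Symmetry of $A$ gives $x(p)^Tx(-p)=1$. By (4) and the Cauchy–Schwarz inequality,

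$$\mathrm e^{-2\omega(p)}=F(p)^TF(-p)\le\Big(\frac{1-q}{1+q}\Big)^m.\tag{5}$$

By (3), this inequality is equivalent to $4L\ge\Gamma m$, a contradiction.

(ii) By (i), we may assume $\kappa>1$. Take $b=Ls$ with $s>0$. At $z=0$, inequality (4) gives

$$\mathrm e^{-b}\le\kappa\,\varphi(L)^m=\kappa\,\mathrm e^{-m\operatorname{arsinh}s}.$$

As $\operatorname{arsinh}s\ge s-s^3/6$, we get $L\ge m-ms^2/6-(\ln\kappa)/s$. The choice $s^3=3(\ln\kappa)/m$ yields $4L\ge4m-2m^{1/3}(3\ln\kappa)^{2/3}$, a contradiction.

(iii) Normalize so that $\|A\|\le1$, $\Theta_i\subset[-L,L]$ with $L<m/\mathrm e$, and $\|x(0)\|=1$. The function $x(mz)$ has norm at most $\mathrm e^m$ in the unit disc. Now (4) gives $1\le\mathrm e^m(L/m)^m<1$. ∎

**Proof of Corollary 1.** Normalize $[\lambda_-,\lambda_+]$ and the window as in part (i). This changes the norms of the state and of the samples by factors bounded in terms of the given numbers. Let $\|x(0)\|=1$, and let $\varepsilon$ be the norm of the vector of the $mn$ separated samples. Put

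$$P_i(z)=\sum_{t\in\Theta_i}F_i(t)\prod_{t'\in\Theta_i\setminus\{t\}}\frac{\beta_{t'}(z)}{\beta_{t'}(t)} .$$

Separation gives $\|P\|\le C\varepsilon$ on $D_b$, where $C$ depends only on the given numbers. Each $F_i-P_i$ vanishes on $\Theta_i$. Applying the argument for (5) to $F-P$, we obtain

$$\mathrm e^{-2\omega(p)}\le\Big(\frac{1-q}{1+q}\Big)^m(1+C\varepsilon)^2+2C\varepsilon+C^2\varepsilon^2 .$$

This fails at $\varepsilon=0$ because $4L<\Gamma m$. Hence $\varepsilon$ is bounded below in terms of the given numbers. ∎

**Proof of Lemma 1.** Let $\tilde x(t)=\mathrm e^{-s^2A^2/2}x(t)$, which is a nonzero trajectory of $A$. The generating function of the Hermite polynomials gives

$$\tilde x_i(t_0+s\xi)=\sum_{j\ge0}\frac{s^j}{j!}\mathrm{He}_j(\xi)\,x_i^{(j)}(t_0).$$

If $x_i$ has a zero of order $k$ at $t_0$, then $s^{-k}\tilde x_i(t_0+s\xi)$ tends to a nonzero multiple of $\mathrm{He}_k(\xi)$ as $s\to0$. This polynomial changes sign $k$ times. So for small $s$, $\tilde x_i$ has $k$ distinct zeros near $t_0$. Components that vanish identically continue to do so. ∎

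**Proof of Lemma 2.** Write the kernel as $\sum_i[f_i]$. Comparing coefficients of $(XY)^k$ shows that $\deg f_i\le D$. The real polynomials $(f_i+\bar f_i)/2$ and $(f_i-\bar f_i)/(2\mathrm i)$ retain the real zeros of $f_i$. Let $F$ be the matrix whose rows are their coefficient vectors. Then $F^TF=\operatorname{diag}(c_k)$, so $U=F\operatorname{diag}(c_k^{-1/2})$ has orthonormal columns.

The matrix $A=U\operatorname{diag}(0,1,\dots,D)U^T$ is symmetric, with $\Delta(A)=D$. It has the nonzero trajectory $F(1,\mathrm e^t,\dots,\mathrm e^{Dt})^T$, each component of which has at least $M$ zeros with $\mathrm e^t\in J$. Apply Lemma 1. ∎

**Proof of Lemma 3.** Let $\vartheta(X)=(X-r)/(1-rX)$. The identity

$$|\vartheta(X)|^2=1+\frac{(1-r^2)(|X|^2-1)}{|1-rX|^2}\tag{6}$$

shows that, on a circle $|X|=R>1$, the modulus $|\vartheta|$ is largest at $X=R$. Choose $\nu_0\in(1/L,\nu)$. Since $\vartheta(1)=1$ and $\vartheta'(1)=1/L$, there is $R\in(1,1/r)$ with $\vartheta(R)\le R^{\nu_0}$. Put

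$$\gamma_0=\frac{\nu-\nu_0}3,\qquad a(k)=\max\Big\{0,\Big\lfloor\frac{k-\gamma_0m}{\nu_0}\Big\rfloor\Big\}.$$

Fix $0\le k\le d$ and write $a=a(k)$. In the Hardy space $H^2$ of the unit disc, let $Q$ and $\Pi$ be the orthogonal projections onto $X^kH^2$ and $H^2\ominus\vartheta^aH^2$, respectively. The latter space has the orthonormal basis $\sqrt{1-r^2}\,\vartheta^j/(1-rX)$, $0\le j<a$. Each basis function $g$ satisfies

$$\|Qg\|\le R^{-k}\max_{|X|=R}|g|\le\frac{R^{\nu_0a-k}}{1-rR}.$$

Hence $\theta:=\|Q\Pi\|\le\sqrt d\,R^{-\gamma_0m}/(1-rR)$, which is less than $1/2$ for large $m$.

Since $\|\Pi X^k\|\le\theta$, the equation $(I-\Pi Q\Pi)g=\Pi X^k$ has a solution $g$ in the range of $\Pi$ with $\|g\|\le2\theta$. The polynomial $u_k=X^k-(I-Q)g$ has degree $k$ and satisfies $\Pi u_k=0$. It therefore vanishes to order at least $a(k)$ at $r$, and $\|u_k-X^k\|\le2\theta$. Taking real parts of the coefficients, we may assume that $u_k$ is real.

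Put

$$f_k(X)=u_k(X)\,X^{d-k}u_{d-k}(1/X).$$

Then $\|f_k-X^k\|$ is exponentially small in $m$, uniformly in $k$. The number of zeros of $f_k$ at $r$ and $1/r$ is at least

$$a(k)+a(d-k)\ge(1+\gamma_0/\nu_0)m-2,$$

which is at least $m$ for large $m$. ∎

**Proof of Lemma 4.** The main task is the following claim.

*Claim.* For every $R>1$ there is a function

$$v(X)=v_0+a_0\ln|X-1|+a_1\ln|X-1/r|+\int\ln|X-\xi|\,d\mu(\xi),\tag{7}$$

where $v_0\in\mathbb R$, $a_0,a_1\ge0$, $a_0+a_1=1$, and $\mu$ is a positive measure of mass $\nu-1$ on the unit circle, such that

- (a) $v\le0$ on the unit circle;
- (b) $v(z)+v(w)\ge0$ whenever $|z|=R$ and $|w|\le1/R$.

*Step 1: a family of potentials.* Let $b_*=(\nu^2-1)^{-1/2}$, so that $L=\Gamma b_*/4$. Take $0<b\le b_*$, and put $c=\omega(L)$ and $c_1=\omega(1)$. Then $b<c<c_1$ and $c_1/c\le1/L<\nu\le c_1/b$. So there are $a_0,a_1\ge0$ with

$$a_0+a_1=1,\qquad \frac{a_0}b+\frac{a_1}c=\frac\nu{c_1}.\tag{8}$$

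When $b=b_*$, we have $a_1=0$.

Let $G_t=-\ln|\beta_t|$ be the Green function of $D_b$ with pole $t$, extended by zero to the slits and to infinity. Use the variable $\zeta=(X-1)/(X+1)$. It sends the unit circle to the imaginary axis, and the points $X=0,1,1/r,\infty$ to $\zeta=-1,0,L,1$. Define

$$v(X)=\frac\nu2\big(\ln|X|+G_1(\zeta)+G_{-1}(\zeta)\big)-a_0G_0(\zeta)-a_1G_L(\zeta).$$

The singularities at $X=0$ cancel, and $v=\nu\ln|X|+O(1)$ at infinity. The Riesz measure of $G_t$ is the harmonic measure $\mathfrak h_t$ of $D_b$ at $t$, minus a unit mass at $t$. Also $\mathfrak h_{-t}=\mathfrak h_t$ for real $t$. Hence $v$ has the form (7), where $\mu=\nu\mathfrak h_1-a_0\mathfrak h_0-a_1\mathfrak h_L$ is transported to the unit circle.

It remains to check that $\mu\ge0$. The map $\omega$ carries $\mathfrak h_t$ to the harmonic measure of the right half-plane at $\omega(t)$. On each slit, in the coordinate $u=\sqrt{y^2-b^2}$, the density of $\mu$ is therefore

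$$\frac1\pi\left(\frac{\nu/c_1}{1+u^2/c_1^2}-\frac{a_0/b}{1+u^2/b^2}-\frac{a_1/c}{1+u^2/c^2}\right).$$

This is nonnegative by (8), since $b,c<c_1$.

*Step 2: property (a), and reduction of (b) to real points.* The substitution $X\mapsto1/X$ corresponds to $\zeta\mapsto-\zeta$. By (2), $v(X)+v(1/X)=\psi(\omega(\zeta))$, where

$$\psi(s)=\nu\ln\left|\frac{s+c_1}{s-c_1}\right|-a_0\ln\left|\frac{s+b}{s-b}\right|-a_1\ln\left|\frac{s+c}{s-c}\right|.$$

At $X=\mathrm e^{\mathrm i\phi}$ we have $\zeta=\mathrm iy$ with $y=\tan(\phi/2)$, and $v(1/X)=v(X)$. Thus $v=0$ if $|y|\ge b$, and $2v=\psi(\sqrt{b^2-y^2})$ otherwise. For $0\le s<b$,

$$\psi(s)=\sum_{j\text{ odd}}\frac{2s^j}j\Big(\frac\nu{c_1^j}-\frac{a_0}{b^j}-\frac{a_1}{c^j}\Big),$$

and every coefficient is nonpositive by (8). This proves (a). It also shows that $-v(\mathrm e^{\mathrm i\phi})$ is even and nonincreasing in $|\phi|\in[0,\pi]$.

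By (7), $v$ is the Poisson integral of its boundary values inside the disc. The Poisson kernel is also even and nonincreasing in $|\phi|$. The convolution of two nonnegative functions of this kind is largest at $0$, as one sees by decomposing each into indicators of centered arcs. Hence $v(X)\ge v(|X|)$ for $|X|<1$. The minimum principle then gives $v(w)\ge v(1/R)$ for $|w|\le1/R$.

For $|X|>1$, formula (7) gives

$$v(X)=v(1/\bar X)+\nu\ln|X|-a_1\ln|\vartheta(X)|.$$

With (6), this yields $v(z)\ge v(R)$ for $|z|=R$. So (b) holds provided that $\psi(\omega(p))\ge0$, where $p=(R-1)/(R+1)\in(0,1)$.

*Step 3: choice of $b$.* For $b\le b_*$ we have $\nu/c_1\ge\nu/\sqrt{1+b_*^2}=1/b_*$. Using $\ln\frac{1+s}{1-s}\ge2s$ for $0\le s<1$, together with (3) and (1), we get

$$\psi(\omega(p_b))\ge\frac{2\omega(p_b)}{b_*}-\ln\frac{1+q}{1-q}=\frac{\Gamma q}{2\sqrt{1-q^4}}-\ln\frac{1+q}{1-q}\ge0 .$$

The point $p_b$ depends continuously on $b$ and tends to $0$ as $b\to0$. If $p\le p_{b_*}$, choose $b$ with $p_b=p$. Otherwise take $b=b_*$. In that case $a_1=0$, so $\psi$ is increasing on $(b,c_1)$, and $\psi(\omega(p))\ge\psi(\omega(p_{b_*}))\ge0$. This proves the claim.

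*Step 4: polynomials.* The map $f\mapsto X^df(1/X)$ preserves $Z_m$ and the norm. We may thus assume $|zw|\le1$ and $|w|\le|z|$. We need $|f(z)f(w)|\ge\mathrm e^{-\epsilon m}$.

If $|z|\le R_0:=\mathrm e^{\gamma/(2\nu)}$, the polynomial $f_0$ of Lemma 3 is within $\sqrt{d+1}\,\mathrm e^{-\gamma m/2}$ of $1$ at both $z$ and $w$. So $f_0/2$ works for large $m$. If $|z|\ge6$, then $2^{-m}(X-1)^m$ works, because $|z-1||w-1|\ge25/6>4$.

For $R\in[R_0,6]$, take $v$ from the claim. Choose polynomials $f^{(m)}$ of degree $d$ with leading coefficient $\mathrm e^{mv_0}$ as follows. Place $\lfloor a_1m\rfloor$ zeros at $1/r$ and $m-\lfloor a_1m\rfloor$ zeros at $1$. Place the other zeros on the unit circle, so that their counting measure divided by $m$ converges weakly to $\mu$. Then $f^{(m)}\in Z_m$.

The principle of descent [13] states that if positive measures $\mu_m$ on a fixed compact set converge weakly to $\mu_\infty$ and $X_m\to X$, then

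$$\limsup\int\ln|X_m-\xi|\,d\mu_m\le\int\ln|X-\xi|\,d\mu_\infty .$$

With (a), this gives $\|f^{(m)}\|\le\max_{|X|=1}|f^{(m)}|\le\mathrm e^{o(m)}$.

By (b), $R\ne1/r$ if $a_1>0$. Hence, on a neighborhood of $\{|X|=R\}\cup\{|X|\le1/R\}$, the function $v$ is continuous and $m^{-1}\ln|f^{(m)}|\to v$ uniformly. By (b) again, $f^{(m)}/\|f^{(m)}\|$ works for all large $m$, whenever $|z|$ lies in a fixed neighborhood of $R$ and $|w|\le1/|z|$. Finitely many such neighborhoods cover $[R_0,6]$. ∎

**Proof of Proposition 1.** We use three classical results.

- The image of a complex polynomial map has the same closure in the Euclidean and Zariski topologies [14].
- In a commutative unital Banach algebra, $\lim\|P^j\|^{1/j}$ equals the largest modulus of a character at $P$ (Gelfand [15]).
- If a real form is positive on the standard simplex, and $P_0$ is a linear form with positive coefficients, then the product of the form with every high enough power of $P_0$ has nonnegative coefficients (Pólya [16], after rescaling the variables).

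Let $\mathcal V_j$ be the space of polynomials of degree at most $j$ in each of $X$ and $Y$. We identify its elements with their coefficient matrices. Thus $[f]$ is the matrix $ff^*$, $K$ is the identity in $\mathcal V_d$, and positive semidefinite matrices belong to $\mathcal C_0$.

*Step 1: generators.* The kernels $[X-t]$ with $t\in J$ have the same span as $1$, $X+Y$ and $XY$. For $j\ge1$, the products of these three polynomials with $\mathcal V_j$ span $\mathcal V_{j+1}$. Starting from $\mathcal V_{d-m}$, we conclude that $\{[f]:f\in Z_m\}$ spans $\mathcal V_d$. Therefore

$$\|\chi\|_*=\sup\{|\chi([f])|:f\in Z_m,\ \|f\|\le1\}$$

is a norm on the dual of $\mathcal V_d$. By compactness, there are finitely many kernels $g_1,\dots,g_S$, each of the form $[f]$ with $f\in Z_m$ and $\|f\|\le1$, such that $\max_i|\chi(g_i)|\ge\frac12\|\chi\|_*$ for all $\chi$. They span $\mathcal V_d$. We include among them the kernels $[f_k/2]$ from Lemma 3.

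Apply Lemma 4 with $\epsilon\gamma/2$ in place of $\epsilon$. Since $|K(z,w)|\le(d+1)\max\{1,|zw|\}^d$, we obtain

$$|K|\le2(d+1)\mathrm e^{\epsilon\gamma m/2}\max_i|g_i|\quad\text{on }\mathbb C^2 .$$

Put $\theta=\sqrt{d+1}\,\mathrm e^{-\gamma m}$ and $B=7(d+1)\mathrm e^{\epsilon\gamma m/2}$. We take $m$ so large that

$$\theta\le1/10,\qquad12B(8\theta)^\epsilon<1,\tag{9}$$

and keep it fixed from now on. The matrix $\sum_k[f_k]$ lies between $(1-\theta)^2I$ and $(1+\theta)^2I$. Define

$$K_0=(1+2\theta)^{-2}\sum_{k=0}^d[f_k]+\varrho\sum_{i=1}^Sg_i,\qquad E=K-K_0,$$

where $0<\varrho\le1/S$ is small enough that $E\succeq0$. Since $(1+2\theta)^2/(1-\theta)^2\le1+8\theta$, we have

$$0\preceq E\preceq8\theta K_0,\qquad g_i\preceq K\preceq2K_0,\qquad|E|\le B\max_i|g_i|\ \text{ on }\mathbb C^2.\tag{10}$$

Write $g=(g_1,\dots,g_S)$. Choose linear forms $P$ and $P_0$ with $P(g)=E$ and $P_0(g)=K_0$, where all coefficients of $P_0$ are at least $\varrho$.

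*Step 2: relations.* Call a form $H$ in $S$ variables a *relation* if $H(g)=0$ identically. Let $\mathcal W\subset\mathbb C^S$ be the common zero set of all relations. It is the Zariski closure, and hence the Euclidean closure, of $\{s\,g(z,w):s,z,w\in\mathbb C\}$.

Since the $g_i$ span $\mathcal V_d$, each $y\in\mathcal W$ determines a functional $\chi_y$ with $\chi_y(g_i)=y_i$. This functional is a limit of multiples of point evaluations. Consequently, the matrix $(\chi_y(X^jY^k))_{j,k}$ has rank at most one, and by (10),

$$|P(y)|=|\chi_y(E)|\le B\max_i|y_i|.\tag{11}$$

*Step 3: powers of $E$.* Consider the Banach algebra of power series in $y_1,\dots,y_S$ with absolutely summable coefficients. Take its quotient by the closed ideal of series whose homogeneous parts are all relations. Every character of the quotient is evaluation at some $y\in\mathcal W$ with $\max_i|y_i|\le1$.

By (11) and Gelfand's formula, the quotient norm of $P^j$ is less than $C(2B)^j$, with $C$ independent of $j$. Taking the degree-$j$ part of a representative gives

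$$E^j=\sum_{|\alpha|=j}c_\alpha g^\alpha,\qquad\sum_\alpha|c_\alpha|\le C(2B)^j.\tag{12}$$

Since $E^j$ and all $g^\alpha$ are Hermitian, we may replace each $c_\alpha$ by its real part.

*Step 4: domination by $K_0$.* Let $y\in\mathcal W$ lie in the standard simplex. The real span of the $g_i$ consists of all Hermitian elements of $\mathcal V_d$, so $\chi_y$ is real on these elements. Its matrix is thus Hermitian of rank one, and $\chi_y([f])=\pm|\langle f,u\rangle|^2$ for a fixed vector $u$ and a fixed sign. The sign is positive because some $y_i>0$. By (10),

$$y_i\le2P_0(y)<3P_0(y)\qquad\text{for every }i .$$

The ideal generated by the relations is invariant under conjugation of coefficients, so it has finitely many real homogeneous generators $H_l$. Multiplying them by powers of $P_0$ gives them a common degree $k_0\ge1$ without changing their zeros on the simplex. By compactness, for large $M$ the forms

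$$P_0^{2k_0-1}(3P_0-y_i)+M\sum_lH_l^2,\qquad1\le i\le S,$$

are positive on the whole simplex. Apply Pólya's theorem and substitute $y=g$. Since $g^\alpha\in\mathcal C_{m|\alpha|}$, there is an integer $s$ with

$$3K_0^{s+1}-K_0^sg_i\in\mathcal C_{m(s+1)}\qquad\text{for all }i.\tag{13}$$

We also have $\varrho^{-1}K_0-g_i\in\mathcal C_m$. In a product $g^\alpha$ of degree $j$, use this fact to replace the first $\min\{s,j\}$ factors by $\varrho^{-1}K_0$. Then use (13) to replace the remaining factors, one at a time, by $3K_0$. This shows that $\varrho^{-s}3^jK_0^j-g^\alpha\in\mathcal C_{mj}$. Combining this with (12), and putting $C'=C\varrho^{-s}$, we get

$$E^j+C'(6B)^jK_0^j\in\mathcal C_{mj}\qquad\text{for all }j\ge1.\tag{14}$$

*Step 5: absorbing the error.* Let $k=\lceil\epsilon N\rceil$ and $\mathcal C=\mathcal C_{m(N-k)}$. Expand

$$K^N=K_0^N+\sum_{j=1}^N\binom NjK_0^{N-j}E^j .$$

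The terms with $j\le k$ belong to $\mathcal C$, since $K_0\in\mathcal C_m$ and $E\in\mathcal C_0$. For $j>k$, take (14) with exponent $j-k$ and multiply by $K_0^{N-j}E^k$. This gives

$$K_0^{N-j}E^j+C'(6B)^NK_0^{N-k}E^k\in\mathcal C .$$

Summing over $j$ with the binomial weights yields

$$K^N-K_0^{N-k}\big(K_0^k-C'(12B)^NE^k\big)\in\mathcal C.\tag{15}$$

By (10) and telescoping, $(8\theta)^kK_0^k-E^k\in\mathcal C_0$. By (9), $C'(12B)^N(8\theta)^k\le1$ for all large $N$. The expression in parentheses in (15) then lies in $\mathcal C_0$, and so $K^N\in\mathcal C$. ∎

**Proof of Theorem 2.** Theorem 1(i) gives $\tau_M(1)\ge\Gamma M$ for every $M$.

For the converse, fix $\nu$, $\epsilon$ and $m$ as in Proposition 1. The kernel $K^N$ is a polynomial in $XY$ of degree $\nu mN$ with positive coefficients. By Lemma 2, for all large $N$,

$$\tau_{m(N-\lceil\epsilon N\rceil)}(1)\le4\nu mN\operatorname{artanh}L .$$

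The indices on the left tend to infinity in steps of at most $m$, and $\tau_M(1)$ is monotone in $M$. Hence

$$\limsup_{M\to\infty}\frac{\tau_M(1)}M\le\frac{4\nu}{1-\epsilon}\operatorname{artanh}\frac{\Gamma}{4\sqrt{\nu^2-1}} .$$

The right side tends to $\Gamma$ as $\epsilon\to0$ and $\nu\to\infty$. ∎

**Proof of Theorem 3.** Theorem 1(ii) gives $\liminf\tau_m(\kappa)/m\ge4$.

Let $\nu L>1$, and let $F$ be the square matrix whose rows are the coefficient vectors of the polynomials $f_k$ of Lemma 3. Since $\|F-I\|\le\sqrt{d+1}\,\mathrm e^{-\gamma m}$, the matrix $A=F\operatorname{diag}(0,\dots,d)F^{-1}$ belongs to $\mathfrak A_\kappa$ for large $m$. It has the trajectory $(f_k(\mathrm e^t))_{k=0}^d$. Lemma 1 gives $\tau_m(\kappa)\le4\nu m\operatorname{artanh}L$. Let $m\to\infty$, then $L\downarrow1/\nu$, and finally $\nu\to\infty$. ∎

**Proof of Theorem 4.** The lower bound is Theorem 1(iii). For $k=0,\dots,m$, put

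$$x_k(t)=2^{-m/2}\binom mk^{1/2}(1-t)^k(1+t)^{m-k},\qquad y_k(t)=\binom mk^{1/2}t^k .$$

The binomial theorem gives $x(t)^Tx(s)=(1+ts)^m=y(t)^Ty(s)$. Hence $x=Uy$ for an orthogonal matrix $U$.

We have $\dot y_0=0$ and $\dot y_k=\sqrt{k(m+1-k)}\,y_{k-1}$. So $x$ is a trajectory of a nilpotent matrix of size $m+1$ and norm at most $(m+1)/2$. Every $x_k$ has $m$ zeros in $[-1,1]$, and Lemma 1 applies. ∎

**Proof of Corollary 2.** Suppose that all samples of a trajectory $x$ vanish. By Rolle's theorem, every $\dot x_i$ has $m-1$ distinct zeros in the window. Since $\dot x\perp\mathbf 1$, it is a trajectory of the symmetric matrix $-\mathcal L-\lambda_2\mathbf 1\mathbf 1^T/n$, whose spread is $\lambda_n-\lambda_2$. Theorem 1(i) gives $\dot x=0$. The samples vanish, so $x=0$.

Conversely, Theorem 2 provides, for large $m$, a symmetric $A\in\mathbb R^{n\times n}$ and a blind $(m,\delta)$-strategy with $\Delta(A)\delta\le\Gamma'm$. Shift $A$ so that $\lambda_{\min}(A)=0$, and let $x$ be a nonzero trajectory with zero samples. For large $a>0$, the matrix

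$$\mathcal L=a\Big(I-\frac{\mathbf 1\mathbf 1^T}{2n}\Big)-\frac12\begin{bmatrix}A&-A\\-A&A\end{bmatrix}$$

has zero row sums and negative off-diagonal entries. It is thus the Laplacian of a weighted complete graph. Its nonzero eigenvalues range from $a-\Delta(A)$ to $a$. The nonzero trajectory $\mathrm e^{-at}(x(t),-x(t))$ of $-\mathcal L$ has $m$ distinct zeros in the window in every component. ∎
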